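\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Xb}{\overline{X}_n}

\title{Independence of the sample mean and the Jensen gap:\\ a classification and a new extension of the inverse Gaussian family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In normal, gamma and inverse Gaussian samples, the mean is independent of the Jensen gap $\sum_j g(X_j)-ng(\Xb)$ of a suitable convex function $g$. We determine all pairs of a smooth strictly convex function and a distribution which have this property for one given sample size $n$. Nothing is assumed about moments or densities. For each $n\ge3$, the three classical families are the only solutions. For $n=2$ there is exactly one more, a three-parameter family of Kummer distributions which interpolates between the inverse Gaussian and the gamma laws. This gives a new independence characterization, and an exact and consistent test of fit, for an extension of the inverse Gaussian family. It also shows that the generalized inverse Gaussian and generalized hyperbolic families have no characterization of this kind.
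\end{abstract}

\section{Introduction}\label{sec:intro}

The inverse Gaussian distribution owes much of its use in statistics to a discovery of \citet{T57}: in a sample from this law, the mean $\Xb$ is independent of $\sum_j(X_j^{-1}-\Xb^{-1})$, just as the mean and the variance are independent in a normal sample. The converse was proved by \citet{K62}, and without moment assumptions by \citet{LS85}. It is the basis of the goodness-of-fit tests of \citet{MNC01} and \citet{BG15}. \citet{ABEV19}, whose own test rests on a Stein-type identity, ask for characterizations of families larger than the inverse Gaussian one. We take up this question for the independence characterization, and determine how far it extends.

To be precise, let $I\subset\R$ be an open interval and let $g:I\to\R$ be strictly convex. Let $X,X_1,\dots,X_n$ be independent and identically distributed (iid.) random variables with values in $I$. The \emph{Jensen gap} of the sample is
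\[
V_n=\sum_{j=1}^n g(X_j)-n\,g(\Xb)\ \ge 0 .
\]
For $g(x)=x^2$, $-\log x$ and $1/x$, it is proportional to the residual deviance of the normal, gamma and inverse Gaussian model, respectively. We ask for which $g$ and which laws of $X$
\begin{equation}\label{ind}
\Xb \text{ and } V_n \text{ are independent.}
\end{equation}

For a prescribed statistic, questions of this kind are classical. The normal case is due to \citet{G36} and \citet{KS49}, and the gamma case is closely related to the theorem of \citet{L55}. \citet{HL21} and \citet{LSt22} treat large classes of translation or scale invariant statistics. When $g$ is not prescribed, the closest results concern exponential families. \citet{BR82} and \citet{BB83} study families whose structure yields \eqref{ind} for all sample sizes at once. \citet{D80} and \citet{BJ85} show that, in one dimension, the related exactness of the renormalized saddlepoint approximation singles out the normal, gamma and inverse Gaussian laws. These arguments use all sample sizes, whereas the classical characterizations need only one. Kummer laws occur in the independence properties of \citet{KV12} and \citet{KW25}; see also \citet{SU24} and \citet{Gy26}. Those properties concern invertible maps of the plane, while $(X_1,X_2)\mapsto(\overline X_2,V_2)$ is two-to-one.

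It turns out that, for a single sample size, the list of three families is incomplete. For $\sigma>0$ put $g_\sigma(x)=\sigma^{-1}\log(1+\sigma/x)$, and let $g_0(x)=1/x$. Denote by $\mathcal K_\sigma$ the family of laws with densities proportional to
\begin{equation}\label{Kdens}
\frac{1}{x\sqrt{x+\sigma}}\,\exp\big(-\lambda g_\sigma(x)-\theta x\big),\quad x>0,\qquad \lambda>0,\ \theta\ge0 .
\end{equation}
The family $\mathcal K_0$ consists of the inverse Gaussian laws $\mathrm{IG}(\sqrt{\lambda/\theta},2\lambda)$ and, for $\theta=0$, the L\'evy laws. For $\sigma>0$, \eqref{Kdens} is proportional to the Kummer density $x^{a-1}(x+\sigma)^{-a-1/2}e^{-\theta x}$ with $a=\lambda/\sigma$. Gamma laws arise as $\sigma\to\infty$ with $a$ and $\theta>0$ fixed. A change of scale reduces any $\sigma>0$ to $\sigma=1$.

Property \eqref{ind} is preserved if we multiply $g$ by a positive constant, add an affine function to $g$, or make an invertible affine change of the variable $x$. Pairs $(g,X)$ related in this way are called \emph{equivalent}. Our main result is the following.

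\begin{theorem}\label{main}
Fix $n\ge2$. Let $g\in C^\infty(I)$ be strictly convex, and let $X$ be any non-degenerate random variable with values in $I$. Then \eqref{ind} holds if, and only if, $(g,X)$ is equivalent to one of the following:
\begin{enumerate}
\item[(N)] $I=\R$, $g(x)=x^2$, and $X$ has a normal law;
\item[(G)] $I=(0,\infty)$, $g(x)=-\log x$, and $X$ has a gamma law;
\item[(IG)] $I=(0,\infty)$, $g(x)=1/x$, and the law of $X$ is in $\mathcal K_0$;
\item[(K)] $n=2$, $I=(0,\infty)$, $g(x)=\log(1+1/x)$, and the law of $X$ is in $\mathcal K_1$.
\end{enumerate}
\end{theorem}

We derive differential equations from the coefficients of a Laplace expansion. This idea goes back to \citet{D80} and \citet{BJ85}, and it is also used by \citet{KO23}. With only one sample size, however, the first coefficient places no restriction on $g$, and we have to solve an overdetermined nonlinear system coming from the next two.

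Section \ref{sec:new} establishes the new independence property. In Section \ref{sec:reg} we show that \eqref{ind} forces a smooth density. The differential equations are derived in Section \ref{sec:exp} and solved in Section \ref{sec:ode}, and Section \ref{sec:proof} completes the proof of Theorem \ref{main}. Statistical consequences follow in Section \ref{sec:appl}, and open questions in Section \ref{sec:concl}.

\section{A new independence characterization}\label{sec:new}

In this section $n=2$ and $g(x)=\log(1+1/x)$. Write $S=X_1+X_2$ and
\[
B=e^{-V_2}=\frac{X_1X_2\,(2+S)^2}{(1+X_1)(1+X_2)\,S^2}\in(0,1].
\]
The next result contains the sufficiency of (K), together with a converse under a weaker hypothesis than independence.

\begin{theorem}\label{kummer}
For positive non-degenerate iid.\ random variables $X_1,X_2$, the following are equivalent:
\begin{enumerate}
\item[(i)] the law of $X_1$ is in $\mathcal K_1$;
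\item[(ii)] $S$ and $B$ are independent;
\item[(iii)] $\E[B\,|\,S]$ is almost surely constant.
\end{enumerate}
In this case $B\sim\mathrm{Beta}(\lambda,1/2)$, with $\lambda$ as in \eqref{Kdens}.
\end{theorem}

\begin{proof}
Assume (i). Put $x_1=s-u$, $x_2=s+u$ and $\Pi=(1+x_1)(1+x_2)=(1+s)^2-u^2$. Then
\[
1-B=\frac{(1+2s)u^2}{s^2\,\Pi},\qquad
\Big|\frac{\partial B}{\partial u}\Big|=\frac{2(1+2s)(1+s)^2|u|}{s^2\,\Pi^2}
=\frac{2\sqrt{1+2s}\,(1+s)^2}{s}\cdot\frac{\sqrt{1-B}}{\Pi^{3/2}} .
\]
For every $s>0$, $B$ decreases from $1$ to $0$ as $|u|$ increases from $0$ to $s$. The density of $(X_1,X_2)$ is proportional to
\[
e^{-2\theta s}\Big(\frac{x_1x_2}{\Pi}\Big)^{\lambda-1}\Pi^{-3/2}
=e^{-2\theta s}\Big(\frac{s}{1+s}\Big)^{2\lambda-2}B^{\lambda-1}\,\Pi^{-3/2}.
\]
The powers of $\Pi$ cancel in the change of variables. Hence the density of $(S/2,B)$ at $(s,b)\in(0,\infty)\times(0,1)$ is proportional to
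\begin{equation}\label{joint}
\frac{s^{2\lambda-1}e^{-2\theta s}}{(1+s)^{2\lambda}\sqrt{1+2s}}\cdot\frac{b^{\lambda-1}}{\sqrt{1-b}} .
\end{equation}
This proves (ii) and the last claim. Clearly (ii) implies (iii).

Assume (iii), with constant $c$. Non-degeneracy gives $0<c<1$. If the essential infimum $x_0$ of $X_1$ were positive, $B$ would be uniformly close to $1$ when $S$ is close to $2x_0$. Thus $x_0=0$. Let $m_k(t)$ be the $k$th moment of the probability measure proportional to $e^{-tx}(1+x)^{-1}\mathbb P^{X_1}(\dd x)$, $t>0$. Then $m_k(t)\to0$ as $t\to\infty$, for $k\geq 1$. Expanding the identity $\E[(B-c)S^2e^{-tS}]=0$ gives
\[
\big(c-(1-c)m_1\big)m_3=-c\,m_2+(2-c)m_1^2+(4-3c)m_1m_2+(1-c)m_2^2 .
\]
Regard the variance $v=m_2-m_1^2=-\dd m_1/\dd t>0$ as a function of $m=m_1$. The third cumulant equals $vv'$. So the last display takes the form $vv'=\Phi(m,v)$, where $\Phi$ depends only on $c$, is smooth near the origin, and satisfies $\partial_v\Phi(0,0)=-1$.

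Let $\widetilde v$ be the corresponding function for a law in $\mathcal K_1$ with $\lambda/(\lambda+1/2)=c$. For small $m$,
\[
\frac{\dd}{\dd m}(v^2-\widetilde v^2)^2=4(v^2-\widetilde v^2)\big(\Phi(m,v)-\Phi(m,\widetilde v)\big)\le0 .
\]
Since $v$ and $\widetilde v$ vanish as $m\downarrow0$, they agree near $0$. The two functions $m_1(t)$ therefore agree for large $t$, up to a shift of $t$. Uniqueness of Laplace transforms gives (i).
\end{proof}

\begin{remark}
For $\sigma=1$ and $\theta=0$, \eqref{Kdens} is the law of the time at which a standard Brownian motion first reaches an independent level having the $\chi$-distribution with $2\lambda$ degrees of freedom. Its Laplace transform is a parabolic cylinder function, up to an exponential factor. The marginal law of $S$ in \eqref{joint} thus amounts to an integral formula for the square of such a function. For product formulas of this kind, see \citet{Gl15}.
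\end{remark}

\section{Regularity of the distribution}\label{sec:reg}

We now assume the hypotheses of Theorem \ref{main} and \eqref{ind}. Let $\mu$ be the law of $X$, and put $V=V_n$ and $M(\lambda)=\E e^{-\lambda V}$. For a differentiable function $h$, write $D_h(x,y)=h(x)-h(y)-h'(y)(x-y)$. Then
\begin{equation}\label{pyth}
\sum_{j=1}^nD_g(X_j,z)=V+nD_g(\Xb,z),\qquad z\in I .
\end{equation}

\begin{lemma}\label{support}
Every open subinterval of $I$ has positive $\mu$-measure, and $g$ tends to $\infty$ at each finite endpoint of $I$.
\end{lemma}

\begin{proof}
Let $s\in I$ lie in the support of $\Xb$. For each $\varepsilon>0$, the events $\{V<\varepsilon\}$ and $\{|\Xb-s|<\varepsilon\}$ have positive probability, and so does their intersection. On it $D_g(X_1,\Xb)<\varepsilon$, so $X_1$ is close to $s$. Hence $s$ lies in the support of $\mu$. This support therefore contains the mean of any $n$ of its points, and so it is an interval.

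Suppose that it has a finite left endpoint $l$ at which $g$ has a finite limit. The event $\{\Xb<l+\varepsilon\}$ has positive probability and forces all $X_j$ into $[l,l+n\varepsilon)$, where $V$ is uniformly small. By independence, $V=0$ almost surely, which contradicts non-degeneracy. The same holds for a right endpoint. Both claims follow.
\end{proof}

Put $w=g''$, and let $J$ be a connected component of $\{w>0\}$. On $J$ we use the coordinate $t$ given by $\dd t=\sqrt w\,\dd x$, and a dot denotes $\dd/\dd t$. Define
\begin{equation}\label{defs}
r=\frac{\dot w}{6w},\qquad p=\dot r,\qquad q=p+r^2=\frac{w''}{6w^2}-\frac{2w'^2}{9w^3},\qquad
\tau=\frac{n+1}{n},\qquad \delta=\Big(\frac{n-1}{n+1}\Big)^2 .
\end{equation}

\begin{lemma}\label{smooth}
There are $\alpha\in\R$, $C>0$ and a solution $h$ of
\begin{equation}\label{heq}
h''=-\tfrac32\,\tau\,q\,w
\end{equation}
such that, on $J$, the laws of $X$ and $\Xb$ have the densities $\sqrt w\,e^{h-\alpha g}$ and $C\sqrt w\,e^{n(h-\alpha g)}$, respectively.
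\end{lemma}

\begin{proof}
Split a compact subinterval of $I$ into $\lceil\sqrt\lambda\rceil$ equal cells. If all $X_j$ fall into the same cell, then $V=O(1/\lambda)$. H\"older's inequality thus gives $M(\lambda)\ge c\lambda^{-(n-1)/2}$ for $\lambda\ge1$ and some $c>0$. Consequently $M(\lambda/2)\le2^nM(\lambda)$ along some sequence $\lambda\to\infty$. We work along this sequence. All estimates are uniform in $z\in K$, where $K\subset J$ is a compact interval.

Let $\E_z$ refer to iid.\ sampling from the law proportional to $e^{-\lambda D_g(x,z)}\mu(\dd x)$. Denote the mean of this law by $m=m_\lambda(z)$ and its cumulants by $\kappa_k$. By \eqref{pyth}, $V$ and $\Xb$ are still independent, the law of $V$ does not depend on $z$, and $\E_ze^{\lambda V/2}\le2^n$.

For fixed $\eta>0$, strict convexity gives $D_g(x,z)\ge c_\eta(1+|x|+|g(x)|)$ whenever $|x-z|\ge\eta$. By Lemma \ref{support}, the normalizing integral is at least $e^{-o(\lambda)}$. So the event that some $|X_j-z|\ge\eta$ contributes an exponentially small amount to all moments below. In particular $m\to z$. Off this event, $V$ is at least a constant multiple of $(X_1-X_2)^2$, provided $\eta$ is small. Therefore
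\[
\E_z|X-m|^k\le\E_z|X_1-X_2|^k=O(\lambda^{-k/2}),\qquad k\geq 1 .
\]

Put $U_j=X_j-m$. Off the exceptional event, Taylor's formula gives
\[
V=\sum_{k=2}^4\frac{g^{(k)}(m)}{k!}\Big(\sum_jU_j^k-n\overline U^k\Big)+O\Big(\sum_j|U_j|^5\Big).
\]
Since $V$ is uncorrelated with $\overline U^2$, we get $\kappa_4=O(\lambda^{-5/2})$. Since it is uncorrelated with $\overline U$, we then get $w(m)\kappa_3+w'(m)\kappa_2^2=O(\lambda^{-5/2})$. Inserting both relations into the expectation of $V$ yields
\[
\epsilon_\lambda:=\frac{2\,\E_zV}{n-1}=w(m)\kappa_2+\tfrac32\tau q(m)\big(w(m)\kappa_2\big)^2+O(\lambda^{-5/2}),
\]
where $\epsilon_\lambda=O(1/\lambda)$ does not depend on $z$. Now $m'(z)=\lambda w(z)\kappa_2=\lambda\epsilon_\lambda+o(1)$ and $m\to z$, so $\lambda\epsilon_\lambda\to1$. It follows that
\[
\lambda w(z)=\frac{m'}{\kappa_2}=m'\,w(m)\Big(\frac1{\epsilon_\lambda}+\tfrac32\tau q(m)\Big)+o(1).
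\]
Fix a solution $h$ of \eqref{heq} and integrate in $z$. With $\alpha_\lambda=1/\epsilon_\lambda-\lambda$ and some constants $\beta_\lambda$, we obtain
\begin{equation}\label{shift}
\lambda\big(g'(z)-g'(m)\big)=\alpha_\lambda g'(m)+\beta_\lambda-h'(m)+o(1).
\end{equation}

Let $F_\lambda(z)=\sqrt{\lambda/2\pi}\int e^{-\lambda D_g(x,z)}\mu(\dd x)$. By Fubini's theorem and Laplace's method, $F_\lambda\sqrt w\,\dd z\to\mu$ vaguely on $J$. Moreover, $(\log F_\lambda)'=\lambda w(z)(m-z)$, so \eqref{shift} and $m\to z$ give
\[
(\log F_\lambda)'=h'-\alpha_\lambda g'-\beta_\lambda+o\big(1+|\alpha_\lambda|+|\beta_\lambda|\big)\quad\text{on }K .
\]
Suppose $|\alpha_\lambda|+|\beta_\lambda|$ were unbounded. As $g'$ is strictly increasing, $(\log F_\lambda)'$ would tend uniformly to $+\infty$ or to $-\infty$ on some interval, along a subsequence. The limit $\mu$ would then vanish on a subinterval, contrary to Lemma \ref{support}. So we may assume that $\alpha_\lambda\to\alpha$ and that $\beta_\lambda$ converges. After adding an affine function to $h$, we find that $\mu$ has the density $f=\sqrt w\,e^{h-\alpha g}$ in the interior of $K$. Since $K$ is arbitrary, this representation extends to $J$.

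Finally, let $\phi\geq0$ be continuous and nonzero, with compact support in $J$. Independence and Laplace's method on the hyperplanes $\{\overline x=s\}$ give
\[
M(\lambda)\,\E\phi(\Xb)=\E\big[\phi(\Xb)e^{-\lambda V}\big]\sim c_n\lambda^{-(n-1)/2}\int\phi\,f^n\,w^{-(n-1)/2}\,\dd s ,
\]
where $c_n>0$ depends only on $n$. This identifies the density of $\Xb$.
\end{proof}

\section{Asymptotic expansions}\label{sec:exp}

For any smooth $g$ with $w=g''>0$, any solution $h$ of \eqref{heq}, and $j\in\{1,n\}$, define
\[
Z_j(y,\lambda)=\sqrt{\frac{j\lambda}{2\pi}}\int\exp\big(-j\lambda D_g(x,y)+jD_h(x,y)\big)\sqrt{w(x)}\,\dd x .
\]
The integral is taken over a compact neighborhood of $y$. Laplace's method gives an expansion
\[
\frac{n\log Z_1-\log Z_n}{n-1}\sim\sum_{k\ge1}L_k(y)\Big(\frac\tau\lambda\Big)^k,\qquad\lambda\to\infty,
\]
which does not depend on the neighborhood. We compute its coefficients in terms of
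\begin{align}
P&=\delta(\ddot q+7r\dot q)+4(3+\delta)pq-9q^2,\label{P}\\
R&=8\delta p(\ddot q+7r\dot q+16pq)+\tfrac{12}5(1-9\delta)\big(2rq\dot q+2pq^2+3q^3\big)+\tfrac65(4\delta-1)\dot q^2 .\label{R}
\end{align}

\begin{lemma}\label{coeff}
We have $L_1=0$, $16L_2=P$ and $64L_3=R+\ddot P+11r\dot P$.
\end{lemma}

\begin{proof}
A factor $j^{-i}$ in a term of $\log Z_j$ becomes $(n-n^{-i})/(n-1)=\tau^ie_i$ in the expansion above, where
\[
e_0=e_1=1,\qquad e_2=\frac{3+\delta}4,\qquad e_3=\frac{1+\delta}2 .
\]
By the usual first Laplace correction, the coefficient of $1/\lambda$ in $\log Z_j$ is $h''/(2w)+3q/(4j)$. Thus $L_1=0$, and this is equivalent to \eqref{heq}.

Substitute $x=y+u/\sqrt{j\lambda w(y)}$. The coefficient of $\lambda^{-k}$ in $\log Z_j$ is then seen to be a universal polynomial, homogeneous of weight $2k$, in the quantities $g^{(i)}w^{-i/2}$ ($i\ge3$, weight $i-2$) and $h^{(i)}w^{-i/2}$ ($i\ge2$, weight $i$). These two sequences start from $6r$ and $-\frac32\tau q$, and both obey the recursion $\psi_{i+1}=\dot\psi_i+3ir\psi_i$. Since $\dot r=q-r^2$, it follows that $L_k$ is a homogeneous polynomial of weight $2k$ in $r,q,\dot q,\ddot q,\dots$, which have weights $1,2,3,4,\dots$. Its coefficients depend only on $n$. The possible monomials are
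\begin{align*}
k=2:&\quad r^4,\ r^2q,\ r\dot q,\ \ddot q;\quad q^2,\\
k=3:&\quad r^6,\ r^4q,\ r^3\dot q,\ r^2\ddot q,\ r\dddot q,\ \ddddot q;\quad q\ddot q,\ rq\dot q,\ r^2q^2,\ q^3;\quad \dot q^2 .
\end{align*}
We determine the three groups of coefficients from three examples. In the first two, we replace $g$ by $g+\varepsilon x^a$ with generic $a$, and a superscript $*$ denotes the derivative at $\varepsilon=0$. If $Y$ has density proportional to the unperturbed integrand of $Z_j$, then
\begin{equation}\label{var}
(\log Z_j)^*=\E\Big[-j\lambda D_{x^a}(Y,y)+jD_{h^*}(Y,y)+\frac{a(a-1)Y^{a-2}}{2w(Y)}\Big].
\end{equation}
In both cases we may integrate over $(0,\infty)$, and then $\E Y=y$.

\medskip\noindent\emph{1. The inverse Gaussian case.} Let $g=1/(2x)$. Then $q=0$, $\dot r=-r^2$, $4r^2=y$ and $Z_j=1$, so $r^4$ and $r^6$ do not occur. The variable $Y$ is inverse Gaussian, and Hankel's expansion of the Bessel function $K_{a-1/2}$ gives
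\[
\E Y^a\sim y^a\sum_{k\ge0}c_k(a)\Big(\frac y{j\lambda}\Big)^k,\qquad c_k(a)=\frac{(a-k)(a-k+1)\cdots(a+k-1)}{2^kk!}.
\]
By \eqref{heq}, we may take $h^*=\tau\eta x^{a+1}$ for a constant $\eta$. With $A=a(a+1)$, formula \eqref{var} yields
\[
L_k^*=c_k(a+1)\,y^{a+k+1}\Big[e_{k-1}\eta+\frac{k\,e_k}2\Big(\frac A{k+1}-1\Big)\Big].
\]
From $L_1^*=0$ we get $\eta=-(A-2)/4$, and hence $q^*=A(A-2)y^{a+2}/6$. Put $\gamma=-2a-4$ and $G=\gamma(\gamma+6)=4A-8$. Then
\[
16L_2^*=(\delta G-12-4\delta)\,r^2q^*,\qquad 64L_3^*=(G-16)(\delta G-12-12\delta)\,r^4q^* .
\]
The $i$th $t$-derivative of $q^*$ is $\gamma(\gamma-1)\cdots(\gamma-i+1)r^iq^*$. So \eqref{P} and \eqref{R} give
\[
P^*=16L_2^*,\qquad(\ddot P+11r\dot P)^*=(G-16)r^2P^*,\qquad R^*=-8\delta(G-16)r^4q^* ,
\]
in agreement with the claim. The falling factorials in $\gamma$ are linearly independent, so the first group of coefficients is correct.

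\medskip\noindent\emph{2. The gamma case.} Let $g=-\log x$. Then $r=-1/3$, $q=r^2$ and $h=\frac\tau6\log x$. The variable $Y$ has a gamma law with shape $j\Lambda$, where $\Lambda=\lambda+\tau/6$. Hence $\E Y^a\sim y^a\sum_kd_k(j\Lambda)^{-k}$, with $d_0=1$ and
\[
d_1=\binom a2,\quad d_2=\frac{3a-1}4\binom a3,\quad d_3=\binom a2\binom a4,\quad d_4=\frac{15a^3-30a^2+5a+2}{48}\binom a5 .
\]
Write $h^*=\tau(\eta-\frac16)x^a$. By \eqref{var}, the variation of the whole expansion is $\sum_kT_k(\tau/\Lambda)^k$, where
\[
T_k=y^a\big[e_{k-1}\eta\,d_k+e_k(d_1d_k-d_{k+1})\big].
\]
From $T_1=0$ we get $\eta=-(3a-2)(a+1)/12$. Since $r^*=a(a^2-1)y^a/6$, we find
\[
T_2=\frac{r^*(a-2)}{48}\big(3\delta a(a-1)-2\big),\qquad
T_3=\frac{r^*(a-2)(a-3)}{960}\big(4-10a+\delta(15a^3-25a^2+4)\big).
\]
Passing from $\Lambda$ to $\lambda$ gives $L_2^*=T_2$ and $L_3^*=T_3-T_2/3$. In terms of $s=-3a$, this reads
\begin{align*}
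16L_2^*&=(s+6)\big(\delta s(s+3)-6\big)r^3r^*,\\
64L_3^*&=(s^2+11s)r^2\cdot16L_2^*+\tfrac{12}5(1-9\delta)(s+6)(2s+3)r^5r^* .
\end{align*}
Here a dot multiplies each variation by $sr$, so $p^*=srr^*$ and $q^*=(s+2)rr^*$. The two expressions are therefore exactly $P^*$ and $(\ddot P+11r\dot P+R)^*$. As $(q^2)^*\ne0$, the formula for $L_2$ is proved. The variations of $q\ddot q$, $rq\dot q$, $r^2q^2$ and $q^3$ are $r^5r^*$ times $s^2(s+2)$, $s(s+2)$, $2s+6$ and $3s+6$. These are linearly independent, while $(\dot q^2)^*=0$. So the second group is correct as well.

\medskip\noindent\emph{3. The coefficient of $\dot q^2$.} Let $w=1+x^3$ and $y=0$. Up to terms of higher order,
\[
q=x-4x^4=t-\tfrac{33}8t^4,\qquad r=\tfrac12t^2,\qquad P=(3-42\delta)t^2,\qquad h=-\tfrac\tau4x^3+\tfrac{3\tau}{20}x^6 .
\]
With $N$ standard normal, the coefficient of $(j\lambda)^{-3}$ in $\log Z_j$ is
\[
\Big(\frac{3j\tau}{20}-\frac14\Big)\E N^6+\frac12\,\E\Big[\Big(\frac12-\frac{j\tau}4\Big)N^3-\frac{N^5}{20}\Big]^2=\frac{-531+270j\tau+75j^2\tau^2}{160}.
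\]
Thus $64L_3=\frac25(-531e_3+270e_2+75)=(24-396\delta)/5$. This equals $R+\ddot P=\frac65(4\delta-1)+6-84\delta$ at $y=0$. Since $\dot q=1$ there, the last coefficient is correct.
\end{proof}

\begin{corollary}\label{const}
Under \eqref{ind}, the functions $P$ and $R$ are constant on $J$.
\end{corollary}

\begin{proof}
Take $\alpha$ and $h$ from Lemma \ref{smooth}. Independence gives
\[
\big(\E\,e^{\theta X-(\lambda-\alpha)g(X)}\big)^n=M(\lambda-\alpha)\;\E\,e^{n\theta\Xb-n(\lambda-\alpha)g(\Xb)} .
\]
Choose $\theta=\lambda g'(y)-h'(y)$ with $y\in J$, and let $\lambda\to\infty$. As in the proof of Lemma \ref{smooth}, the complement of a neighborhood of $y$ contributes an exponentially small fraction of the two expectations. Hence $Z_1^n/Z_n$ is a function of $\lambda$ alone, up to an exponentially small relative error. So every $L_k$ is constant, and Lemma \ref{coeff} applies.
\end{proof}

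\section{Solution of the differential equations}\label{sec:ode}

Throughout this section, $P\equiv c$ and $R\equiv c'$ on $J$.

\subsection{Samples of size two}

\begin{lemma}\label{two}
If $n=2$, then $(\dot p+6rp)^2+16p^3\equiv0$.
\end{lemma}

\begin{proof}
Put $T=\dot p+6rp$, $U=\dot T+9rT+24p^2$ and $W=T^2+16p^3$, so that $\dot W=2TU-18rW$. We have $\delta=1/9$, $\dot q=T-4rp$ and $\ddot q+7r\dot q=U-6rT-28p^2-4r^2p$. Therefore
\[
9P=U-6rT+3p^2-54r^2p-81r^4,\qquad\tfrac92R=4pU-3W .
\]
Differentiating the first equation gives $\dot U=6rU$. Differentiating the second then gives
\begin{equation}\label{TU}
TU=27rW ,
\end{equation}
and so $\dot W=36rW$. Since $\dot w=6rw$, there are constants with $U=C_1w$ and $W=C_2w^6$.

Suppose that $C_2\ne0$. Then $r\not\equiv0$, so $w$ is not constant, and $C_1\ne0$ by \eqref{TU}. The derivative of \eqref{TU} is $U^2-39rTU-24p^2U-27pW=0$. By \eqref{TU} we also have $27rTU=U^2(1-16p^3/W)$. Hence
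\[
\tfrac49U^2=\tfrac{208}9\,p^3U^2/W-24p^2U-27pW .
\]
But $p=(\frac92c'+3C_2w^6)/(4C_1w)$. So the right-hand side is an odd Laurent polynomial in $w$, while the left-hand side is even and nonzero. This is impossible for all $w$ in an interval. Thus $W\equiv0$.
\end{proof}

\subsection{Larger samples}

\begin{lemma}\label{three}
If $n\ge3$, then $r$ is constant, or $q\equiv0$, or $n=3$ and $q\equiv2r^2$.
\end{lemma}

\begin{proof}
Note that $\delta\in[1/4,1)$ is the square of a rational number, so $\delta\ne1/3$. With $v=\dot q$ and $p=q-r^2$, the equation $P=c$ becomes the polynomial system
\begin{equation}\label{system}
\dot r=p,\qquad\dot q=v,\qquad\delta\dot v=c-7\delta rv+9q^2-4(3+\delta)pq .
\end{equation}
Let $\partial_c$ be the associated derivation of $\C[r,q,v]$. Along solutions, $R$ equals
\[
R_c=8p\big(c+9q^2-12(1-\delta)pq\big)+\tfrac{12}5(1-9\delta)(2rqv+2pq^2+3q^3)+\tfrac65(4\delta-1)v^2 .
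\]
Our solution is analytic. Hence the polynomials vanishing along it form a prime ideal $\mathfrak p$, which is stable under $\partial_c$ and contains $R_c-c'$. Its zero set $\mathcal Z\subset\C^3$ has dimension at most two. If the dimension is zero, then $r$ is constant. We treat the other cases by studying $\mathcal Z$ at infinity, with weights $1,2,3$ for $r,q,v$.

\medskip\noindent\emph{1. Scale invariant solutions.} The function $r=\varrho/t$ with $\varrho\ne0$ satisfies $P=0$ if, and only if, $\varrho=1$ or
\begin{equation}\label{quad}
\varrho(3\varrho+1)=2\delta(1-3\varrho).
\end{equation}
For a root of \eqref{quad}, eliminating $\delta$ from \eqref{R} gives
\[
t^6R=\frac{6\varrho^2(\varrho-1)(\varrho+1)(1-9\varrho)(9\varrho^3-39\varrho^2+6\varrho+4)}{5(1-3\varrho)} .
\]
In the variable $z=3\varrho$, the cubic factor is proportional to $z^3-13z^2+6z+12$. This polynomial has its roots in $(-1,0)$, $(1,2)$ and $(12,13)$. It is thus irreducible over $\mathbb Q$ and shares no root with \eqref{quad}. The values $\varrho=1/9$ and $\varrho=-1$ correspond to $n=2$ and $n=3$. So $P=R=0$ holds only for $\varrho=1$, or for $\varrho=-1$ and $n=3$. In particular, $R\ne0$ for the root $\varrho_+\in(0,1/3)$ of \eqref{quad}.

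\medskip\noindent\emph{2. The dimension is not two.} Otherwise $\mathfrak p$ is generated by one polynomial $F$, which divides $\partial_cF$, $R_c-c'$ and $\partial_cR_c$. Let $F_0$ be its part of highest weight $m\ge1$. Then $\partial_0F_0=\chi rF_0$ for some $\chi\in\C$, and $F_0$ divides $R_0$ and $\partial_0R_0$. Along a scale invariant solution, $F_0$ is a multiple of $t^{-m}$. If this multiple is nonzero, then $\chi\varrho=-m$.

For $\varrho=\varrho_+$ it is nonzero, since $R_0\ne0$. For $\varrho=1$, note that, modulo terms of order two in $(q,v)$,
\[
R_0=-96(1-\delta)r^4q,\qquad\partial_0R_0=-96(1-\delta)r^4(v-4rq).
\]
These two multiples of $F_0$ have linearly independent gradients at $(1,0,0)$, so $F_0(1,0,0)\ne0$. We obtain $\chi=\chi\varrho_+=-m$, a contradiction.

\medskip\noindent\emph{3. A branch at infinity.} Let $\mathcal Z$ be a curve. At a place of its function field lying at infinity, $r,q,v$ are Laurent series in a local parameter $z$, and at least one of them has a pole. The derivation takes the form $\phi(z)\,\dd/\dd z$. Below, $o$ and $O$ refer to orders of formal series.

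Let $\nu>0$ be minimal such that $(z^\nu r,z^{2\nu}q,z^{3\nu}v)$ contains no negative powers, and let $\xi\ne0$ be its constant term. For $c=0$, the vector field \eqref{system} vanishes only at the origin. Hence
\[
(z^{2\nu}\dot r,z^{3\nu}\dot q,z^{4\nu}\dot v)=-\nu z^{\nu-1}\phi(z)\big((\xi_1,2\xi_2,3\xi_3)+o(1)\big)
\]
has order exactly zero, and $\phi$ has order $1-\nu$. Thus $t=\int\dd z/\phi$ is a power series of order $\nu$. In this variable, $r,q,v$ are Puiseux series solving \eqref{system}, and $r=\varrho/t+o(1/t)$. We have $\varrho\ne0$, since otherwise $\xi=0$. Comparing leading terms shows that $\varrho/t$ satisfies $P=R=0$. By Step 1, two cases remain. Note that any polynomial relation among these series lies in $\mathfrak p$, and so holds on $J$.

\medskip\noindent\emph{4. The case $\varrho=1$.} Suppose $q\ne0$, say $q=\beta t^\gamma(1+o(1))$ with $\beta\ne0$ and $\gamma>-2$. Then
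\[
R_c=-8c\,t^{-2}(1+o(1))-96(1-\delta)\beta\,t^{\gamma-4}(1+o(1)).
\]
If $c=0$, constancy of $R_c$ forces $\gamma=4$. But then $P=(36\delta-12)\beta t^2+o(t^2)\ne0$, which is impossible.

So $c\ne0$, $\gamma=2$ and $c=-12(1-\delta)\beta$. By homogeneity, a complex rescaling of $t$ allows us to assume $\beta=1$. Writing $q=t^2+\widetilde q$, we have
\[
r=t^{-1}+\tfrac15t^3+o(t^3),\qquad R_c=-96(1-\delta)t^{-4}\widetilde q\,(1+o(1))+O(t^2).
\]
If $c'\ne0$, then $\widetilde q$ has a leading term $\beta't^4$, and $P$ contains the nonzero term $(36\delta-12)\beta't^2$. Hence $c'=0$ and $\widetilde q=O(t^6)$. Write $\widetilde q=(\frac35-\zeta)t^6+o(t^6)$, so that $pq=-1+\zeta t^4+o(t^4)$. The coefficient of $t^4$ in $P$ and that of $t^2$ in $R_c$ must vanish, which means
\[
(68\delta-12)\zeta=46\delta-9,\qquad4(1-\delta)\zeta=3+\delta .
\]
Eliminating $\zeta$ gives $7\delta(9\delta-1)=0$. This fails for $n\ge3$. Therefore $q=0$.

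\medskip\noindent\emph{5. The case $\varrho=-1$, $\delta=1/4$.} Suppose $r=-1/t+\beta t^{k-1}(1+o(1))$ with $\beta\ne0$ and $k>0$. Then $p-t^{-2}$ and $q-2t^{-2}$ equal $\beta(k-1)t^{k-2}$ and $\beta(k-3)t^{k-2}$, up to $o(t^{k-2})$. Hence
\[
4P=\beta(k+1)(k^2-16k+84)\,t^{k-4}(1+o(1)).
\]
The coefficient does not vanish, so $k=4$ and $c=45\beta$. But then $R_c=420\beta t^{-2}+o(t^{-2})$ is not constant. Therefore $r=-1/t$ and $q=2r^2$.
\end{proof}

\section{Proof of the classification}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{main}]
Independence is classical in the cases (N), (G) and (IG). It extends to $\theta=0$ because changing $\theta$ multiplies the joint density by a function of $\Xb$. Case (K) is covered by Theorem \ref{kummer}.

Conversely, assume \eqref{ind}. By Corollary \ref{const}, Lemma \ref{two} or Lemma \ref{three} applies on $J$. In view of \eqref{defs}, the three alternatives of Lemma \ref{three} say that $w^{-1/2}$, $w^{-1/3}$ or $w^{-2/3}$ is affine in $x$.

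For $n=2$, consider the Schwarzian derivative of $g'$,
\[
\Sigma=(w'/w)'-\tfrac12(w'/w)^2=6pw .
\]
Lemma \ref{two} states that $3\Sigma'^2+8\Sigma^3=0$. If $\Sigma\equiv0$, then $r$ is constant. Otherwise $\Sigma=-\frac32(x-x_0)^{-2}$ on a component of $\{\Sigma\ne0\}$, and by continuity this component is all of $J$. This is the Schwarzian derivative of $(x-x_0)^2$, so $g'$ is a fractional linear function of $(x-x_0)^2$.

In summary, $w$ is constant on $J$, or there is $x_0\notin J$ such that
\begin{equation}\label{forms}
w=\frac C{|x-x_0|^k},\quad k\in\{\tfrac32,2,3\},\qquad\text{or}\qquad n=2\ \text{ and }\ w=\frac{|x-x_0|}{\big(C_1(x-x_0)^2+C_2\big)^2}.
\end{equation}
At an endpoint of $J$ inside $I$, the smooth non-negative function $w$ would vanish together with $w'$. None of these functions does so. Hence $J=I$.

We now use that $g\to\infty$ at finite endpoints (Lemma \ref{support}). If $w$ is constant, this gives $I=\R$. Otherwise, after a reflection and a translation, the left endpoint of $I$ is $0$ and $x_0\le0$. In the first case of \eqref{forms}, we must then have $x_0=0$ and $k\in\{2,3\}$. In the second case, the denominator must vanish at $0$. So $w$ is proportional to
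\[
\frac{2x+\sigma}{x^2(x+\sigma)^2}=g_\sigma''(x),\qquad\sigma=-2x_0\ge0 .
\]
These functions have no singularity in $(0,\infty)$, so $I=(0,\infty)$. Up to equivalence, $g$ is therefore one of the four listed functions, and the last occurs only for $n=2$.

Given $g$ and $n$, Lemma \ref{smooth} determines the density of $X$ up to a factor $\exp(a_0+a_1x+a_2g(x))$. The listed laws satisfy \eqref{ind}. In each case they are exactly the probability densities obtained from one of them by such a factor. This completes the proof.
\end{proof}

\begin{remark}
The differential equations have solutions which are excluded only by Lemma \ref{support}. Two of them provide independent checks of Lemma \ref{coeff}. For $n=2$ and $g=x^3$, we have $V_2=6su^2$ in the notation of Section \ref{sec:new}, so Lebesgue measure factorizes near the diagonal. For $n=3$ and $g=-\sqrt x$, the measure $\prod_jx_j^{-1/2}\dd x_j$ factorizes near the diagonal, because a linear function of a uniform point on the two-dimensional sphere is uniformly distributed. These are the roots $\varrho=1/9$ and $\varrho=-1$ in Step 1 of the proof of Lemma \ref{three}.
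\end{remark}

\section{Statistical consequences}\label{sec:appl}

The first consequence describes all models in which a deviance has a distribution free of the mean.

\begin{corollary}
Fix $n\ge2$ and a strictly convex $g\in C^\infty(I)$. Let $\mu_\theta(\dd x)\propto e^{\theta x}\mu(\dd x)$ be non-degenerate probability laws on $I$, with $\theta$ in an open interval. The distribution of $V_n$ under $\mu_\theta$ does not depend on $\theta$ if, and only if, $g$ and $\mu_\theta$ are as in Theorem \ref{main}.
\end{corollary}

\begin{proof}
The statistic $\Xb$ is complete and sufficient. By Basu's theorem, ancillarity of $V_n$ implies \eqref{ind}. Conversely, changing $\theta$ multiplies the law of the sample by a function of $\Xb$. Under \eqref{ind}, this leaves the law of $V_n$ unchanged.
\end{proof}

Theorem \ref{main} also marks the limits of the approach of \citet{MNC01} and \citet{BG15}. Apart from the limiting cases listed in the theorem, no generalized hyperbolic law, and no generalized inverse Gaussian law with index different from $-1/2$, satisfies \eqref{ind} for any smooth strictly convex $g$ and any $n$.

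The approach does extend to $\mathcal K_\sigma$ for each given $\sigma>0$. Rescale the data so that $\sigma=1$, split them into $m$ disjoint pairs, and compute $(S,B)$ from each pair. Let $H_m$ be the empirical distribution function of these $m$ points, and consider the statistic of \citet{BKR61},
\[
T_m=\sqrt m\,\sup_{s,b}\big|H_m(s,b)-H_m(s,\infty)H_m(\infty,b)\big| .
\]

\begin{corollary}
For each $m$, the distribution of $T_m$ is the same under all laws in $\mathcal K_1$. The test which rejects for large values of $T_m$ is consistent against every other non-degenerate law on $(0,\infty)$.
\end{corollary}

\begin{proof}
Under the hypothesis, $S$ and $B$ are independent and continuous, and $T_m$ depends only on their ranks. It is bounded in probability by Donsker's theorem. Under an alternative, $S$ and $B$ are dependent by Theorem \ref{kummer}. The Glivenko--Cantelli theorem then shows that $T_m/\sqrt m$ has a positive limit almost surely.
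\end{proof}

This test needs no moment conditions, no estimates of $\lambda$ and $\theta$, and no bootstrap.

\section{Conclusions}\label{sec:concl}

We have found every distribution whose sample mean is independent of the Jensen gap of a smooth strictly convex function, separately for each sample size. From three observations on, only the normal, gamma and inverse Gaussian families occur, the last including its L\'evy limit. For pairs, the gamma and inverse Gaussian properties are the two ends of a one-parameter scale of independence properties, each of which characterizes a family $\mathcal K_\sigma$.

Some questions remain open. Our proof makes no assumption on the distribution, but it uses the smoothness of $g$, and we do not know whether strict convexity alone suffices. It would also be of interest to classify the solutions for variables that are not identically distributed, and for random vectors. Finally, a test of fit for the whole family $\bigcup_{\sigma\ge0}\mathcal K_\sigma$ has to account for the unknown value of $\sigma$. Condition (iii) of Theorem \ref{kummer} suggests a weighted $L^2$-statistic for this purpose.

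\end{document}
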